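\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{algorithm}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newtheorem{teo}{Theorem}
\newtheorem{definition}[teo]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{\bf Causal binary regression from one environment:\\ every link but the logit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Invariance methods find the direct causes of a target by comparing environments. Pearson risk invariance has been proposed as a way of working with one environment only, with logistic regression as a leading application. For a binary target, however, dispersion carries no information, and it has been unclear what can be identified. In this paper, we consider a target that follows a binary regression on its parents, with an analytic link, while all other mechanisms are arbitrary. For linear predictors and continuous covariates, we prove that the causal parents are identifiable from one environment, for almost all regression coefficients, if and only if the link is not the logit. Under every other link, the causal model is the most predictive of the correctly specified models. Faithfulness is not needed. The same dichotomy holds for additive predictors with at least two parents, covariates of any type and links with a log-concave density. Under the logit link no measurable rule identifies the parents, and we determine exactly how many of them must be known to find the rest: one in linear models and two in additive models. The same knowledge reveals hidden causes. For linear models with any other link, an empirical algorithm attains a polynomially small error probability, on average over the coefficients and uniformly over mechanisms with densities bounded above and below.
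\end{abstract}

\section{Introduction}\label{sec:intro}

Many outcomes of scientific interest are binary: a patient recovers, a firm defaults, a worker crosses an income threshold. Regression finds the variables that predict such an outcome, but these include its consequences as well as its causes. Anyone who plans an intervention needs to tell the two apart, often from a single observational study.

Conditional independence tests recover the causal graph only up to Markov equivalence, and require faithfulness \citep{spirtes00}. Invariant causal prediction \citep{peters16} aims directly at the parents of the target, and \citet{kook25} extend it to general responses, including binary ones. It leaves the other variables unmodelled, but needs several environments that perturb them without acting on the target.

With one environment, identification usually comes from modelling the whole system. Examples are linear non-Gaussian models \citep{shimizu06}, quadratic variance models \citep{park18} and generalized linear graphs \citep{deng26}. Results for binary variables likewise restrict their neighbours \citep{janzing09,zeng22}. \citet{mishra26} orient an edge between an ordered logit node and an exponential family node. With two categories, their answer depends on the family of the second node. \citet{bodik25} restrict the target alone, but assume that its noise can be recovered from the data, which excludes binary targets.

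\citet{polinelli24} propose to model only the target, by a generalized linear model with known dispersion. They observe that the Pearson risk of the causal model equals the dispersion under any distribution of the covariates. Their algorithm retains the sets that attain this value and selects among them by penalized likelihood. Two of their three applications use logistic regression. Yet a binary variable is Bernoulli given any set of covariates, so the fit can only be rejected through the form of the regression function. Their uniqueness argument does not address this, and its conclusion fails for logistic regression, as section~\ref{sec:population} shows.

Two classical facts suggest where to look. Logistic regression keeps its form under case-control sampling \citep{prentice79}, and it is the only binary regression for which such sampling changes just the intercept \citep{kagan01}. On the other hand, nonlinear regressions are generally distorted by the omission of a covariate \citep{gail84}. \citet{kong22} exploit the shape of the link to identify causal effects, given the graph and a Gaussian factor model for the confounding. Neither fact is by itself enough for causal discovery. A candidate set may omit some parents and include descendants that depend on the omitted ones in an arbitrary way, so that the two distortions could cancel.

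This paper determines when the causes of a binary target can be found. The parents are identifiable for every link except the logistic one, by checking the fit and then maximizing the likelihood, as \citet{polinelli24} envisaged (Theorem~\ref{th:main}). For the logistic link they are not identifiable by any measurable rule (Theorem~\ref{th:logit}), unless one or two of them are known (Theorem~\ref{th:known}). To our knowledge, these are the first results that go beyond conditional independence for a binary target, with one environment and unrestricted other mechanisms. As in \citet{meek95}, a null set of parameters is excluded. Here the exclusion concerns only the coefficients of the target, and the result holds for \emph{every} choice of the other mechanisms. This is a weak form of the independence of mechanisms \citep{scholkopf12}.

In section~\ref{sec:model}, we define the model, prove the identification results and give the algorithms. Section~\ref{sec:behaviour} works through a population example and proves a finite sample guarantee.

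\section{Causal binary regression model}\label{sec:model}

We first set up the model and characterize the causal predictor. We then treat the logistic exception and turn the results into algorithms.

\subsection{Structural equation model with binary target}

A \emph{link} is specified by its inverse, a real analytic bijection $h:\R\to(0,1)$ with $h'>0$. Write
\[
h_1=h,\qquad h_0=1-h,\qquad L=\log(h_1/h_0),\qquad M=L^{-1}.
\]
Both $L$ and $M$ are analytic increasing bijections of $\R$. The link is \emph{logistic} if $L$ is affine. Let $\bX=(X_1,\ldots,X_p)$ be the observed covariates, and let $W$ collect all non-descendants of the target $Y$, observed or not.

\begin{definition}\label{def:model}
A structural equation model with binary target generates $(W,Y,\bX)$ as follows:
\begin{enumerate}
\item $W$ has an arbitrary law $P_W$;
\item $P(Y=1\mid W)=h(\eta)$, where $\eta=a+\beta^\top\psi(W)$ for a bounded measurable $\psi$ with values in $\R^d$, $d\ge0$;
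\item $\bX$ is drawn from an arbitrary Markov kernel $K(\cdot\mid W,Y)$, which copies the observed coordinates of $W$.
\end{enumerate}
The triple $(P_W,\psi,K)$ is the \emph{mechanism} and $\theta=(a,\beta)$ are the \emph{coefficients}. A statement holds for \emph{generic} $\theta$ if, for each fixed mechanism, it holds outside the zero set of a non-zero analytic function on $\R^{1+d}$.
\end{definition}

Such a zero set is closed and Lebesgue null, and a finite union of them is again one. The law of $(W,\bX)$ under the intervention $\mathrm{do}(Y=y)$ is $Q_y(dw,dx)=P_W(dw)K(dx\mid w,y)$. It does not involve $\theta$. The observational law is
\begin{equation}\label{eq:joint}
P_\theta(dw,dx,Y=y)=h_y\big(a+\beta^\top\psi(w)\big)\,Q_y(dw,dx),
\end{equation}
so its null sets are the same for all $\theta$.

For each $S\subset\{1,\ldots,p\}$, a predictor is fitted from a space $\mathcal H_S$. We consider two settings.
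\begin{itemize}
\item \emph{Linear setting.} The space $\mathcal H_S$ consists of the affine functions of $x_S$, and $\bX$ has a Lebesgue density.
\item \emph{Additive setting.} The space $\mathcal H_S$ consists of the functions $c+\sum_{j\in S}g_j(x_j)$ with measurable $g_j$. The law of $\bX$ has the same null sets as the product of its marginals, which may be discrete or continuous. The link satisfies $\int|M''|<\infty$.
\end{itemize}
The last condition holds whenever $h'$ is log-concave, and so for the probit, complementary log-log and logistic links. Indeed, $L'=r_1+r_0$ with $r_y=h'/h_y$, and log-concavity makes $r_1$ decreasing and $r_0$ increasing \citep{bagnoli05}. On $[0,\infty)$ we then have $|(1/L')'|\le|r_1'|/r_0(0)^2+r_0'/r_0^2$, which is integrable. The other half-line is symmetric. Hence $M'\circ L=1/L'$ has bounded variation.

We say that \emph{the parents are observed} if every component of $\psi(W)$ is an element of $\mathcal H_{\PA}$ evaluated at $\bX_{\PA}$, for a minimal set $\PA$ of observed non-descendants. The usual case is $\psi=\bX_{\PA}$. One may also take $d=1$ and a fixed additive function $\psi$, so that only an intercept and an overall effect size are generic.

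The set $S$ is \emph{exact} if
\[
P(Y=1\mid\bX_S)=h(f_S(\bX_S))\quad\text{a.s., for some }f_S\in\mathcal H_S .
\]
This is the binary form of Pearson risk invariance. If $q=P(Y=1\mid\bX_S)$ and $\pi=\pi(\bX_S)\in(0,1)$ is a fitted probability, then
\[
\E\left[\frac{(Y-\pi)^2}{\pi(1-\pi)}\,\Big|\,\bX_S\right]=1+\frac{(q-\pi)(1-2\pi)}{\pi(1-\pi)}.
\]
So the Pearson risk is one under every reweighting of $\bX_S$ precisely when $\pi=q$ a.s.\ on $\{\pi\ne1/2\}$.

An additive model with one covariate is saturated, so its fit is uninformative. We therefore call $S$ a \emph{candidate} if it is exact and, in the additive setting, $f_S$ depends on at least two variables. Finally, $S$ is \emph{unaffected} if $\bX_S$ has the same law under $Q_0$ and $Q_1$.

\subsection{Characterization of causal model}

For a prediction $\pi$ with values in $(0,1)$, let $\Lambda(\pi)=\E[Y\log\pi+(1-Y)\log(1-\pi)]$ be its expected log-likelihood. The causal predictor has the following two properties.

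\begin{teo}\label{th:causal}
For every link, mechanism and $\theta$:
\begin{enumerate}
\item if the parents are observed, then $\PA$ is exact, with $f_{\PA}(\bX_{\PA})=\eta$;
\item if $S$ is unaffected, then every prediction $\pi(\bX_S)$ satisfies $\Lambda(\pi)\le\Lambda(h(\eta))$, with equality if and only if $\pi(\bX_S)=h(\eta)$ a.s.
\end{enumerate}
\end{teo}
\begin{proof}
The first property follows from Definition~\ref{def:model}. For the second, let $r=\pi^Y(1-\pi)^{1-Y}/h_Y(\eta)$. By \eqref{eq:joint},
\begin{equation}\label{eq:ratio}
\E[r]=1+\E_{Q_1}[\pi(\bX_S)]-\E_{Q_0}[\pi(\bX_S)].
\end{equation}
This equals one when $S$ is unaffected. Hence $\Lambda(\pi)-\Lambda(h(\eta))=\E[\log r]\le\E[r-1]=0$, with equality if and only if $r=1$ a.s.
\end{proof}

An unaffected set may contain descendants that are informative about $Y$ given its parents. An example is $X_2=(2Y-1)X_1+\epsilon$, for a symmetrically distributed parent $X_1$. The second property covers these sets too, which is why faithfulness will not be needed. The main theorem shows that no other sets have to be considered.

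\begin{teo}\label{th:main}
In either setting, suppose that the link is not logistic. Then, for every mechanism and generic $\theta$:
\begin{enumerate}
\item every candidate is unaffected, whether or not the parents are observed;
\item if the parents are observed, with $|\PA|\ge2$ in the additive setting, then $\PA$ is a candidate. A candidate $S$ maximizes $\Lambda(h(f_S))$ among all candidates if and only if $f_S(\bX_S)=\eta$ a.s., and in that case $f_S$ depends on exactly the variables in $\PA$.
\end{enumerate}
\end{teo}
\begin{proof}
We show that a set which is exact for more than an exceptional set of coefficients is exact for all of them, and then examine it at and near $\beta=0$. There are finitely many sets, so for the first claim we may fix $S\neq\emptyset$ and assume that it is exact for at least one $\theta$.

\smallskip
\emph{Step 1: exactness is exceptional or persistent.} Let $Z=\bX_S$, and let $\lambda$ be its law under $(Q_0+Q_1)/2$. Under $Q_y$, let $k_y$ be the $\lambda$-density of $Z$ and $\nu_y^z$ the law of $\psi(W)$ given $Z=z$. By \eqref{eq:joint}, the pair $(Z,Y)$ has density $k_y(z)\int h_y(a+\beta^\top u)\,\nu_y^z(du)$. Exactness forces $k_0,k_1>0$ a.e. With $\ell=\log(k_1/k_0)$, we obtain $P_\theta(Y=1\mid Z=z)=h(G(z;\theta))$, where
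\begin{equation}\label{eq:G}
G(z;\theta)=M\left(\ell(z)+\log\frac{\int h_1(a+\beta^\top u)\,\nu_1^z(du)}{\int h_0(a+\beta^\top u)\,\nu_0^z(du)}\right).
\end{equation}
As $\psi$ is bounded, $G(z;\cdot)$ is analytic on $\R^{1+d}$ for each $z$. Both $k_y$ integrate to one, so $S$ is unaffected if and only if $\ell$ is a.e.\ constant, in which case $\ell=0$.

Membership of $\mathcal H_S$ can be checked by interpolation. In the linear setting, let $\zeta=(\zeta^0,\ldots,\zeta^{|S|})$ be independent draws from $\lambda$, which are a.s.\ affinely independent. Let $I_\zeta g$ be the affine function that agrees with $g$ at these points. In the additive setting, let $\zeta$ be one draw from $\lambda$ and put
\[
I_\zeta g(z)=g(\zeta)+\sum_{j\in S}\{g(z_j,\zeta_{-j})-g(\zeta)\}.
\]
The points $(z_j,\zeta_{-j})$ a.s.\ avoid any given $\lambda$-null set, by the assumption on the law of $\bX$. In both settings, Fubini's theorem shows that $g$ is a.e.\ equal to an element of $\mathcal H_S$ if and only if $g(z)=I_\zeta g(z)$ for a.e.\ $(z,\zeta)$.

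Let $E$ be the set of $\theta$ at which $S$ is exact. For a.e.\ $(z,\zeta)$, the analytic function $\theta\mapsto G(z;\theta)-I_\zeta G(z;\theta)$ vanishes on a countable dense subset of $E$, and hence on $E$. If one of these functions is non-zero, then $S$ is not exact for generic $\theta$ and there is nothing to prove. Otherwise we can fix $\zeta$ and a set $\Omega$ of full $\lambda$-measure such that
\begin{equation}\label{eq:persistent}
G(z;\theta)=I_\zeta G(z;\theta)\qquad\text{for all }z\in\Omega\text{ and all }\theta.
\end{equation}
We then call $S$ \emph{persistent}, and we assume this from now on. At $\beta=0$ we have $G(z;a,0)=M(x+\ell(z))$, where $x=L(a)$ ranges over $\R$. So
\begin{equation}\label{eq:shift}
M(x+\ell(\cdot))\in\mathcal H_S\qquad\text{for every }x\in\R .
\end{equation}

\smallskip
\emph{Step 2: in the linear setting, \eqref{eq:shift} makes $\ell$ constant.} Suppose that it is not. Taking $x=0$ gives $\ell(z)=L(t(z))$ a.e., for a non-constant affine function $t$. For each $x$, the analytic function $z\mapsto M(x+L(t(z)))$ agrees with an affine function on a set of positive Lebesgue measure, and therefore everywhere. Hence $t\mapsto M(x+L(t))$ is an affine map of $\R$. For $x\ne0$ it has no fixed point, so it is a translation. Thus $M(x+x')-M(x')$ does not depend on $x'$, and $M'$ is constant. The link is then logistic, a contradiction.

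\smallskip
\emph{Step 3: in the additive setting, $\ell$ depends on at most one coordinate.} A \emph{rectangle} consists of four points $z^{ij}$, $i,j\in\{0,1\}$, where $i$ selects one of two values for a block of coordinates, $j$ does so for a disjoint block, and the other coordinates are fixed. Almost every rectangle lies in $\Omega$, and then
\begin{equation}\label{eq:rectangle}
G(z^{01};\theta)-G(z^{00};\theta)=G(z^{11};\theta)-G(z^{10};\theta)\qquad\text{for all }\theta.
\end{equation}
Set $\beta=0$, write $\ell_{ij}=\ell(z^{ij})$, differentiate twice in $x$ and take Fourier transforms. This gives
\[
\widehat{M''}(\omega)\sum_{i,j}(-1)^{i+j}e^{\mathrm i\omega\ell_{ij}}=0 .
\]
The function $M''$ is integrable and non-zero, so its transform is non-zero on an interval. The exponential sum therefore vanishes identically, which forces $\ell_{00}\in\{\ell_{01},\ell_{10}\}$. Now $M(\ell)$ is additive by \eqref{eq:shift}. If two of its components were non-constant, a set of rectangles of positive measure in those two coordinates would have $\ell_{00}\notin\{\ell_{01},\ell_{10}\}$. So, after relabelling, $\ell=\ell(z_1)$ a.e.

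\smallskip
\emph{Step 4: if $\ell(z_1)$ is not constant, then $G$ depends only on $z_1$, for all $\theta$.} Take a rectangle in $\Omega$ with blocks $\{1\}$ and $S\setminus\{1\}$, on which $\ell(z^{ij})=\ell_i$ with $\ell_0\ne\ell_1$. Write $\nu_y^{ij}$ for $\nu_y^z$ at $z=z^{ij}$. We claim that $\nu_y^{i0}=\nu_y^{i1}$ for all $i$ and $y$.

Suppose not. These laws have bounded support, so there are a direction $v$ and an integer $m\ge1$ for which the four numbers
\[
D_y^i=\int(v^\top u)^m\,(\nu_y^{i1}-\nu_y^{i0})(du)
\]
are not all zero. Take the smallest such $m$ for this $v$, and put $\beta=\gamma v$. The lower moments agree, so expanding \eqref{eq:G} in $\gamma$ gives
\[
G(z^{i1};\theta)-G(z^{i0};\theta)=\gamma^m\frac{h^{(m)}(a)}{m!\,h(a)}\,M'(x+\ell_i)\,(D_1^i+e^xD_0^i)+O(\gamma^{m+1}).
\]
The zeros of $h^{(m)}$ are isolated, because $h$ is not a polynomial. By \eqref{eq:rectangle},
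\[
M'(x+\ell_0)(D_1^0+e^xD_0^0)=M'(x+\ell_1)(D_1^1+e^xD_0^1)\qquad\text{for all }x.
\]
Since $M'>0$, neither bracket vanishes identically. Thus $M'(x+\ell_1)/M'(x+\ell_0)$ is a linear fractional function of $e^x$, and it has limits in $[0,\infty]$ as $x\to\pm\infty$. If either limit differed from one, $M'$ would grow or decay at least geometrically in that direction. Growth is impossible because $M''$ is integrable. Decay is impossible because $M$ maps onto $\R$.

A linear fractional function that equals one at both $0$ and $\infty$ is identically one. So $M'$ is periodic. Its derivative is integrable, so it is constant, and the link is logistic. This contradiction proves the claim.

It follows that $G(z^{00};\theta)=G(z^{01};\theta)$ for all $\theta$. For every $z_1$, the values $z_1'$ with $\ell(z_1')\ne\ell(z_1)$ have positive probability. Hence $G(\cdot;\theta)$ is a.e.\ a function of $z_1$, and $S$ is never a candidate. Steps 1--4 prove the first part of the theorem.

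\smallskip
\emph{Step 5: identification.} In both settings, the components of a linear or additive predictor are a.s.\ unique up to constants. For $j\in\PA$, the values of $\beta$ for which the $j$th component of $\eta$ is constant form a proper subspace. So, for generic $\theta$, the predictor $\eta$ depends on exactly the variables in $\PA$, and $\PA$ is a candidate. All candidates are unaffected, and Theorem~\ref{th:causal} gives the second part.
\end{proof}

\begin{remark}
The exceptional set cannot be removed. Any law of $(\bX,Y)$ is also generated by a model in which $Y$ has no parents and $K$ is the law of $\bX$ given $Y$. Theorem~\ref{th:main} says that such an imitation requires $K$ to be tuned to the intercept.
\end{remark}

\begin{remark}
Two assumptions can be relaxed. First, the link need only belong to a known countable list of non-logistic links, each allowed in the setting at hand. Steps 1--4 are unchanged if $M$ in \eqref{eq:G} comes from the fitted link and $h$, $L$ from the true one. For almost every $\theta$, one may therefore maximize over links and candidates together.

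Second, in the linear setting $\psi$ may be unbounded if $h$ has a bounded holomorphic extension to $\{|\mathrm{Im}\,t|<c(1+|\mathrm{Re}\,t|)\}$ for some $c>0$, as the probit and Cauchy links do. For each $v$, the function $G(z;a,\gamma v)$ is then analytic on $\R\times(0,\infty)$ and continuous at $\gamma=0$. Step 1 on this half-plane shows that either $E$ meets it in a null set or \eqref{eq:shift} holds. The set $E$ is closed, by continuity of $G$ in $\theta$, so polar coordinates give the theorem for almost every $\theta$. No moments are required.
\end{remark}

\subsection{The logistic exception}

For the logistic link, \eqref{eq:shift} only says that $\ell\in\mathcal H_S$. The next theorem shows that no other criterion can do better. A \emph{rule} is a Borel map from the laws of $(\bX,Y)$, with the weak topology, to subsets of $\{1,\ldots,p\}$. Two models with the same law would not be enough to exclude a rule, since each may lie in an exceptional set. We need the ambiguity to have positive measure.

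\begin{teo}\label{th:logit}
Let the link be logistic. No rule returns $\PA$ for every mechanism with observed parents and almost every $\theta$. This is so
\begin{enumerate}
\item in the linear setting, even if it is known that $p=2$ and $|\PA|=1$;
\item in the additive setting, even if it is known that $p=3$, $|\PA|=2$ and $1\in\PA$.
\end{enumerate}
\end{teo}
\begin{proof}
We may take $L(t)=t$. Suppose that such a rule exists.

For the first case, let $\mu$ be the product of Wiener measure for two paths $B_1,B_2$ on $[0,1]$ and Lebesgue measure for $(\alpha,\gamma_1,\gamma_2)$. To each point associate the law on $[0,1]^2\times\{0,1\}$ with density proportional to
\[
\exp\{B_1(x_1)+B_2(x_2)+y(\alpha+\gamma_1x_1+\gamma_2x_2)\}.
\]
This law is generated by $X_1\to Y\to X_2$. The child has density $e^{B_2(x)+y\gamma_2x}/c_y$, where $c_y$ is the normalizing constant. The target has coefficients $\theta=(a,\gamma_1)$, with $a=\alpha+\log(c_1/c_0)$. The parent has density proportional to $e^{\tilde B_1}$, where
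\[
\tilde B_1(x)=B_1(x)+\log\frac{1+e^{a+\gamma_1x}}{1+e^a}.
\]
The mechanism is thus indexed by $(\tilde B_1,B_2,\gamma_2)$, and the law is continuous in these variables and $\theta$. By Fubini's theorem, the rule returns $\{1\}$ for $\mu$-almost every $(\tilde B_1,B_2,a,\gamma_1,\gamma_2)$.

The change of variables first translates $\alpha$ and then translates $B_1$ by a smooth function vanishing at zero, each time with the other variables fixed. Such a translation of the path preserves the null sets of Wiener measure \citep{cameron44}. So the rule returns $\{1\}$ for $\mu$-almost every $(B_1,B_2,\alpha,\gamma_1,\gamma_2)$. By symmetry it also returns $\{2\}$ almost everywhere, a contradiction.

For the second case, let all variables be binary. Consider the nine-dimensional family of positive laws
\[
P(x_1,y)\,K_2(x_2\mid x_1,y)\,K_3(x_3\mid x_1,y),
\]
where $K_2$ and $K_3$ are logistic regressions without interaction. The first two factors range over the log-linear model for $(X_1,X_2,Y)$ with no three-way interaction. That model is equally parametrized by the law of $(X_1,X_2)$ and the coefficients $\theta$ of a logistic regression of $Y$ on $X_1,X_2$, and the change of parameters is a diffeomorphism. By Fubini's theorem, the rule returns $\{1,2\}$ on almost all of the family. By symmetry it also returns $\{1,3\}$.
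\end{proof}

One more known parent removes the obstruction in each case. Say that $J=\{1\}$, in the linear setting, or $J=\{1,2\}$, in the additive setting, is a set of \emph{known causes} if its variables are non-descendants with coefficients of their own. That is, $\psi_1=X_1$ in the first case, while $\psi_1=g_1(X_1)$ and $\psi_2=g_2(X_2)$ for unknown non-constant $g_1,g_2$ in the second. The other components of $\psi$ are unrestricted and may involve hidden variables.

\begin{teo}\label{th:known}
In either setting, with a logistic or non-logistic link, let $J$ be a set of known causes. For generic $\theta$, if $S\supset J$ is exact, then $\psi(W)$ is a.s.\ a function of $\bX_S$. Consequently:
\begin{enumerate}
\item if the parents are observed, $\PA$ is the smallest exact set containing $J$;
\item if $\psi(W)$ is not a function of $\bX$, no set containing $J$ is exact.
\end{enumerate}
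\end{teo}
\begin{proof}
Step 1 of Theorem~\ref{th:main} holds for every link, so we may assume that $S$ is persistent. We first dispose of $\ell$. For a non-logistic link, Steps 2--4 give $\ell=0$, unless the setting is additive and $G$ depends on the same single coordinate for all $\theta$. The latter is impossible, because $G=M\big(\ell(z)+L(a+\beta_1g_1(z_1)+\beta_2g_2(z_2))\big)$ when the other coefficients vanish. For a logistic link, $\ell$ adds to $G$ a term that is free of $\theta$.

Fix a component $\psi_k$ with $k\notin J$, and let $\nu_y$ be its law under $\nu_y^z$. Put $\beta_k=\gamma$ and set the other coefficients outside $J$ to zero. In all cases,
\[
G(z;\theta)=e(z)+\Phi_z\Big(a+\sum_{j\in J}\beta_j\psi_j(z_j)\Big),
\]
where $e(z)$ is free of $\theta$ and
\[
\Phi_z(t)=M\left(\log\frac{\int h_1(t+\gamma u)\,\nu_1(du)}{\int h_0(t+\gamma u)\,\nu_0(du)}\right).
\]

We show that $\Phi_z$ is a polynomial, for a.e.\ $z$ and all $\gamma$, by the elimination argument familiar from the Darmois--Skitovich theorem \citep{kagan73}. In the linear setting, apply $\prod_i(\partial_{\beta_1}-\zeta_1^i\partial_a)$ to \eqref{eq:persistent}. The right side is a linear combination of the $G(\zeta^i;\theta)$, and is annihilated. This leaves $\prod_i(z_1-\zeta_1^i)\,\Phi_z^{(|S|+1)}=0$, and the product is non-zero for a.e.\ $z$. In the additive setting, a.e.\ $z$ is a corner of a rectangle in $\Omega$, in the first two coordinates, whose other values $z_1',z_2'$ satisfy $g_j(z_j')\ne g_j(z_j)$. Applying $\prod_{j=1}^2(\partial_{\beta_j}-g_j(z_j')\partial_a)$ to \eqref{eq:rectangle} annihilates the other three corners and leaves $\Phi_z''=0$.

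If $|\psi_k|\le C$, monotonicity gives $|\Phi_z(t)-t|\le C|\gamma|$. The polynomial is therefore $t+c(\gamma)$, where $c$ is analytic and $c(0)=0$. Replacing $t$ by $t-c(\gamma)$ and clearing denominators yields
\[
\sum_{y=0}^1h_{1-y}(t)\int\big\{h(t+\gamma u-c(\gamma))-h(t)\big\}\,\nu_y(du)=0\qquad\text{for all }t,\gamma.
\]
Let $m_y$ and $\sigma_y^2$ be the mean and variance of $\nu_y$. The first derivative at $\gamma=0$ gives $h_0(t)m_1+h_1(t)m_0=c'(0)$ for all $t$, so $m_0=m_1=c'(0)$. The second derivative then gives
\[
h''(t)\{h_0(t)\sigma_1^2+h_1(t)\sigma_0^2\}=c''(0)\,h'(t).
\]
The positive integrable function $h'$ is not monotone, so $h''$ has a zero, and hence $c''(0)=0$. As $h''$ is not identically zero, $\sigma_0=\sigma_1=0$. Thus $\nu_0$ and $\nu_1$ are the same point mass. By \eqref{eq:joint}, $\psi_k(W)$ is a.s.\ a function of $\bX_S$.

The second consequence is immediate. For the first, an element of $\mathcal H_{\PA}$ that depends on $x_j$ cannot, in either setting, be a.s.\ a function of covariates that exclude $X_j$. So $S\supset\PA$, while $\PA$ itself is exact.
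\end{proof}

Theorems~\ref{th:logit} and~\ref{th:known} together show that, for logistic regression, one known cause is necessary and sufficient in the linear setting, and two in the additive setting. Unlike environments or instruments, these variables act directly on the target, and they need not influence any other covariate.

\subsection{Population and empirical algorithms}

Algorithm~\ref{alg:pop} collects the identification results. When the parents are observed, it returns $\PA$ for generic $\theta$, under the conditions of Theorem~\ref{th:main} or Theorem~\ref{th:known}.

\begin{algorithm}[tb!]
\begin{enumerate}
\item Find all exact sets $S$ and their predictors $f_S$.
\item For a non-logistic link, select a candidate with the largest expected log-likelihood, and return the variables on which its predictor depends.
\item For the logistic link, return the smallest exact set that contains the known causes.
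\end{enumerate}
\caption{Population search for the parents of a binary target.\label{alg:pop}}
\end{algorithm}

Algorithm~\ref{alg:emp} is a version for $n$ independent observations, in the linear setting with a non-logistic link. The covariates are scaled to $[0,1]$, the coefficients are bounded by $R$, and the causal slopes are at least $\tau$ in absolute value. The fit is checked by summing residuals over cells of the covariate space, as in \citet{tsiatis80}.

\begin{algorithm}[tb!]
\begin{enumerate}
\item Put $\rho=1/\lceil n^{1/(4p+4)}\rceil$. For each $S$, divide $[0,1]^S$ into cubes of side $\rho$.
\item For $\xi\in[-R,R]^{1+|S|}$, let $f_\xi(x)=\xi_0+\sum_{j\in S}\xi_jx_j$. Accept the pair $(S,\xi)$ if every cube $A$ satisfies
\[
\Big|\frac1n\sum_{i=1}^n\mathbf 1\{x_{i,S}\in A\}\{y_i-h(f_\xi(x_i))\}\Big|\le\rho^{p+1}.
\]
\item Select an accepted pair with the largest likelihood, and return $\widehat{\PA}=\{j\in S:|\xi_j|>\tau/2\}$. If no pair is accepted, return $\emptyset$.
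\end{enumerate}
\caption{Empirical search for the parents of a binary target.\label{alg:emp}}
\end{algorithm}

\section{Behaviour of the algorithms}\label{sec:behaviour}

We first illustrate the role of the link by an exact calculation, and then bound the error of the empirical algorithm.

\subsection{Population scenario: a child of the target}\label{sec:population}

In the binary simulation of \citet{polinelli24}, the target is logistic with predictor $\eta=0.8X_2-0.9X_3$, and $X_5$ is a noisy function of $Y$ alone. Suppose that $X_5$ has positive densities $k_0\neq k_1$ given $Y=0$ and $Y=1$, and let $\ell=\log(k_1/k_0)$. For any link, Bayes' rule gives
\[
P(Y=1\mid X_2,X_3,X_5)=h\Big(M\big(L(\eta)+\ell(X_5)\big)\Big).
\]

Under the logistic link, the predictor is $\eta+\ell(X_5)$. This is additive whatever the noise law and the coefficients, and it is linear if $k_0,k_1$ are Gaussian with a common variance. The set $\{2,3,5\}$ then has Pearson risk exactly one and a strictly larger expected likelihood than the parents. So the uniqueness statement in Theorem~3 of \citet{polinelli24} fails for logistic regression. A linear fit can reject the child only when $\ell$ is nonlinear, which is an assumption on the mechanism of the child.

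Under any other link, the mixed derivative of the predictor in $\eta$ and $\ell$ is $L'(\eta)M''(L(\eta)+\ell)$, which is non-zero almost everywhere. The child reveals itself through an interaction with the parents. Theorem~\ref{th:main} shows that, for generic coefficients, omitting parents or adding further descendants cannot turn such a set into a candidate.

\subsection{Finite sample behaviour: uniformity over mechanisms}

Uniform consistency is a known difficulty in causal discovery \citep{robins03}, and here it is ruled out by the exceptional coefficients. It is restored by averaging over the coefficients of the target alone, in the spirit of smoothed analysis \citep{spielman04}. No smoothness or faithfulness margin is imposed on the mechanism.

\begin{teo}\label{th:finite}
Let the link be non-logistic and let $\psi=\bX_{\PA}$. Suppose that, under $Q_0$ and $Q_1$, $\bX$ has densities on $[0,1]^p$ with values in $[1/D,D]$. Let $\theta$ be drawn from a density that is at most $D$ and is supported on $\{|a|\le R,\ \tau\le|\beta_j|\le R\text{ for all }j\}$, and let the data be drawn from $P_\theta$. Then Algorithm~\ref{alg:emp} satisfies
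\[
P(\widehat{\PA}\ne\PA)\le Cn^{-\kappa},
\]
where $C$ and $\kappa>0$ depend only on $h$, $p$, $D$, $R$ and $\tau$.
\end{teo}
\begin{proof}
Constants may change from line to line. They never depend on the mechanism or on $n$.

\smallskip
\emph{Step 1: sampling error.} The residual averages and average log-likelihoods in the algorithm have bounded summands that are Lipschitz in $\xi$. Also $\rho^{p+1}\ge n^{-1/4}/C$. By Hoeffding's inequality on a grid of polynomially many values of $\xi$, they are all within $\rho^{p+1}$ of their expectations, except with probability $Cn^Ce^{-\sqrt n/C}$. On this event $(\PA,\theta)$ is accepted, and the selected pair $(S,\xi)$ satisfies
\begin{equation}\label{eq:selected}
\max_A\big|\E[\mathbf 1\{\bX_S\in A\}\{Y-h(f_\xi)\}]\big|\le2\rho^{p+1},
\qquad \E[\log r]\ge-2\rho^{p+1}.
\end{equation}
Here $r=h_Y(f_\xi)/h_Y(\eta)$, and expectations are over a new observation from $P_\theta$.

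\smallskip
\emph{Step 2: coarsening.} For any $S$, define $\ell_S$ and $G_S$ as in \eqref{eq:G}, conditioning on the cube that contains $z$ in place of $z$ itself. Then $|\ell_S|\le2\log D$. Let $\Pi$ be the projection of $L^2([0,1]^S)$ onto the orthogonal complement of the affine functions, and put
\[
\Delta_S(\theta)=\int\{\Pi G_S(z;\theta)\}^2\,dz .
\]
Each cube has probability at least $\rho^p/D$, and $f_\xi$ varies by at most $C\rho$ on it. The probabilities $h(G_S)$ stay in a fixed compact subset of $(0,1)$. So \eqref{eq:selected} gives $|G_S-f_\xi|\le C\rho$, and the selected set satisfies $\Delta_S(\theta)\le C\rho^2$.

\smallskip
\emph{Step 3: a uniform gap at $\beta=0$.} For each $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon,h,p,D$, such that
\begin{equation}\label{eq:gap}
\|\ell_S\|_2\ge\varepsilon\quad\Longrightarrow\quad\max_{|a|\le1}\Delta_S(a,0)\ge\delta.
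\end{equation}
Otherwise, for some $S$, there are mechanisms and meshes whose functions $\ell^{(i)}$ satisfy $\|\ell^{(i)}\|_2\ge\varepsilon$ and $\Pi M(L(a)+\ell^{(i)})\to0$ for all $|a|\le1$. For $a=0$, the functions $M(L(0)+\ell^{(i)})$ approach a bounded subset of a finite-dimensional space. Along a subsequence, $\ell^{(i)}$ therefore converges in $L^2$ to a bounded function $\ell$ with $\|\ell\|_2\ge\varepsilon$.

Then $M(x+\ell)$ is affine for $x$ in an interval, and by analyticity for all $x$. By Step 2 of Theorem~\ref{th:main}, $\ell$ is constant. But $e^{\ell^{(i)}}$ has mean one under the corresponding $Q_0$, whose density is at most $D$. Hence $\ell=0$, a contradiction.

\smallskip
\emph{Step 4: from one point to most coefficients.} Suppose that $\|\ell_S\|_2\ge\varepsilon$, a condition that does not involve $\theta$. By \eqref{eq:gap}, choose $\theta_0=(a_0,0)$ with $|a_0|\le1$ and $\Delta_S(\theta_0)\ge\delta$. Take a ball of fixed radius about $\theta_0$ that contains the support of $\theta$. On this ball, the integrals in \eqref{eq:G} are bounded away from zero and the argument of $M$ is bounded. Since $h$ and $M$ are holomorphic near compact intervals, $\Delta_S$ extends holomorphically to a complex neighbourhood of the ball, with a width and a bound that are uniform.

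Restrict $\Delta_S$ to a diameter. Map the neighbourhood of this segment conformally onto the unit disc, sending $\theta_0$ to zero. The segment lands in a disc of fixed radius $s<1$. By Jensen's formula, there are at most $N$ zeros $w_i$ in the disc of radius $(1+s)/2$, for a uniform $N\ge1$. Dividing by their Blaschke product for that disc and applying Harnack's inequality gives $|\Delta_S|\ge c\prod_i|w-w_i|$ for $|w|\le s$, with a uniform $c>0$. So, for $t\le1$, the part of the diameter on which $\Delta_S\le t$ has length at most $Ct^{1/N}$. Integrating in polar coordinates,
\[
P\big(\Delta_S(\theta)\le C\rho^2\big)\le C_\varepsilon\,\rho^{2/N}.
\]
By Step 2 and a union bound over $S$, the selected set has $\|\ell_S\|_2<\varepsilon$, outside a further event of probability $2^pC_\varepsilon\rho^{2/N}$.

\smallskip
\emph{Step 5: the likelihood comparison.} Replace $f_\xi$ by its value at the centre of each cube. Then \eqref{eq:ratio} gives
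\[
\E[r]-1\le C\rho+\sum_A|Q_1(\bX_S\in A)-Q_0(\bX_S\in A)|\le C(\rho+\varepsilon).
\]
Both predictors are uniformly bounded, so $r-1-\log r\ge(f_\xi-\eta)^2/C$. The density of $\bX$ is at least $1/D$. Padding $\xi$ and $\theta$ with zeros and using \eqref{eq:selected}, we obtain
\[
\|\xi-\theta\|^2\le C\,\E[r-1-\log r]\le C_0(\rho+\varepsilon),
\]
where $C_0$ does not depend on $\varepsilon$. Take $\varepsilon=\tau^2/(10C_0)$. Once $\rho\le\varepsilon$, we have $\|\xi-\theta\|<\tau/2$, and so $\widehat{\PA}=\PA$. The excluded events have total probability at most $Cn^{-\kappa}$. Smaller $n$ are covered by enlarging $C$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined when one environment identifies the causal parents of a binary target whose own mechanism is the only one modelled. Under a non-logistic link, a candidate model generically uses a set of variables whose joint law does not respond to interventions on the target, and no such set predicts better than the parents. The logistic link is the single exception. Its stability under sampling on the outcome, which makes it the standard model for case-control studies, also allows effects to pass for causes. One known cause, or two in an additive model, restores identification and exposes hidden causes.

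The results rely on a correctly specified link and predictor, and a lack of fit does not by itself distinguish a hidden cause from a wrong functional form. They also use the Pearson condition conditionally on the covariates. We have not shown that the single averaged risk suffices.

The exponent in Theorem~\ref{th:finite} is not optimized. Large samples should be expected for links close to the logit, since the probit is already hard to distinguish from it \citep{chambers67}. The sharp sample complexity remains open, as does the question of whether the search over all subsets can be avoided.

\end{document}
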